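# The Asymptotic Minimax Risk of Semi-Supervised Learning with Adversarially Missing Label Information

Claude

*Autonomous unpublished manuscript*

## Abstract

We study realizable classification with a fixed finite label set and an adversarial labeler. The labeler inspects all $n$ training examples and annotates a constant fraction of them. It may hide, blur or falsify labels, paying additive costs from a budget of $\eta$ per annotated example. For worst-case classes of Natarajan dimension $d$ and randomized predictors, we determine the minimax risk including its leading constant, in the regime $d\to\infty$, $\eta\to0$, $d\ln(1/\eta)/(\eta n)\to\lambda\in(0,\infty)$. The risk is $(1+o(1))\,\eta\,\Phi(\lambda)$ for an explicit function $\Phi$. This holds for every finite cost structure in which each label has a free message and no message is free for two labels. The formula does not involve the annotated fraction, so to first order an unlabeled example is worth as much as an annotated one. The upper bound follows from a generalization bound for arbitrary label regularization functions. The algorithm that attains it is not computationally efficient.

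## 1 Introduction

Labels are often missing or wrong because of choices made by someone who has looked at the data. Syed and Taskar [17] modeled this with an adversarial labeler who sees the training set and returns a *label regularization function*, which assigns a penalty to each possible labeling. They bounded the test error by the value of a game played on the training set, plus a uniform convergence term. Their lower bound loses a factor of 4 and needs a finite instance space and a sample size that grows with it. These bounds leave open how well one can generalize from such a labeler.

We answer this question for small budgets, at the sample size $n\asymp d\ln(1/\eta)/\eta$ where the two terms of their upper bound are comparable. Let $\psi(r)=r-1-\ln r$ and let $\lambda$ be the limit of $d\ln(1/\eta)/(\eta n)$. In the setting of the abstract, two special cases are:

- If an $\eta$ fraction of the labels may be **falsified**, the minimax risk is asymptotic to $r\eta$, where $r>1$ solves $r\psi(r)=\lambda$.
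- If an $\eta$ fraction of binary labels may be **hidden**, it is asymptotic to $\frac r{1+r}\eta$, where $r>1$ solves $\frac r{1+r}\psi(r)=\lambda$.

The function $\psi$ is the rate function of a Poisson lower tail. It appears because the labeler can direct the learner toward regions that happen to be underrepresented in the sample. Our main technical result is that, for every hypothesis class, the labeler gains no more than this effect allows.

The closest earlier work concerns nasty classification noise, introduced by Bshouty, Eiron and Kushilevitz [6]. Blanc [3] showed that for falsified binary labels, randomized predictors achieve the optimal error $\eta+\varepsilon$ from $\tilde O(d/\varepsilon^4)$ examples. This is the value of our first curve as $\lambda\to0$. Blanc also showed that trusted unlabeled data help when the examples themselves can be corrupted. Blanc and Valiant [4] proved that adaptive and oblivious adversaries are equivalent after a polynomial increase in sample size, which is too coarse for our regime.

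With clean labels the optimal error is $\Theta(d/n)$ [11], and unlabeled data do not improve this worst-case rate (see [10]). Larsen, Pabbaraju and Shetty [14] showed that adaptively inserted examples can make the known optimal learners lose a logarithmic factor. We know of no earlier result that identifies the constant at our scale.

Our proof borrows several tools. Solving a game over randomized predictors follows [17, 2, 3], and we sparsify the opponent's strategy as in [3]. We also use majorities of three consistent hypotheses [16], covers built by running a learner on every labeling [13], sparse covers [1], sample compression [15], and exponential tilting [7]. The new ingredient is a compression bound in which a compressed point is charged only if the target agrees with a base predictor there. An averaging argument in the style of Shearer's lemma [8] controls the total charge.

## 2 Preliminaries

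Let $\mathcal X$ be countable, let $\mathcal Y$ have a fixed size $K\ge2$, and let $\Delta$ be the set of distributions on $\mathcal Y$. Let $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ have Natarajan dimension at most $d\geq 1$. For $K=2$ this is the VC dimension.

Examples $x_1,\dots,x_n$ are drawn independently from $\mathcal D$ and labeled by $h^*\in\mathcal H$. The labeler may be randomized, knows $\mathcal D$ and $h^*$, and sees all $n$ examples. It supplies information about $\mathbf y=(h^*(x_1),\dots,h^*(x_m))$, where $m\le n$. The learner sees this information and all $n$ examples, and outputs $f:\mathcal X\to\Delta$. Its error is $\mathrm{err}(f,h^*)=E_{\mathcal D}[1-f(x)(h^*(x))]$. We write
$$L=\ln(n/d),\qquad \Lambda=dL.$$

**Definition 1 (Types).** A *type* is a triple $(a,q,r)$ with $a\in\mathcal Y$, $q\in\Delta$ and $r\ge1$. Multiply the $a$th entry of $q$ by $r$, and let $e(a,q,r)$ be the sum of the resulting entries minus the largest one. For $B>0$ define
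$$\phi(q)=1-\max_yq(y),\qquad \phi_B(q)=\sup_{a,r}\big[e(a,q,r)-B(1-q(a))\psi(r)\big].$$

Thus $e$ is the Bayes error under belief $q$ when mistakes on label $a$ count $r$ times. Predicting $a$, or predicting the mode of $q$, shows that
$$e(a,q,r)\le\min\{1-q(a),\ r\phi(q)\}.\tag{1}$$
Fix $\bar r\ge2$ with $B\psi(\bar r)\ge1$. Treating $r\le\bar r$ and $r>\bar r$ separately gives
$$\phi\le\phi_B\le\min\{1,\bar r\phi\}.\tag{2}$$

**Definition 2 (Game Value).** A *label regularization function* is any $R:\mathcal Y^m\to[0,\infty]$. We abbreviate $R(h(x_1),\dots,h(x_m))$ to $R(h)$. Let
$$V_B(R)=\sup_\nu\Big[\sum_{i=1}^m\phi_B(q_i)-E_\nu R\Big],$$
where $\nu$ ranges over distributions on the labelings of $x_1,\dots,x_m$ realized by $\mathcal H$, and $q_i$ is the $i$th marginal of $\nu$.

**Definition 3 (Budgeted Labeler).** Fix a finite message set $\Sigma$ and a function $\mathrm{cost}:\mathcal Y\times\Sigma\to[0,\infty]$. A labeler with budget $\eta$ sends $\sigma_1,\dots,\sigma_m$ with $\sum_i\mathrm{cost}(y_i,\sigma_i)\le\eta m$. The minimax risk is
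$$\mathcal M(d,n,m,\eta)=\sup_{\mathcal X,\mathcal H}\ \inf_{\text{learner}}\ \sup_{\mathcal D,h^*,\text{labeler}}E[\mathrm{err}(f,h^*)].$$

**Assumption 1 (Free Messages).** Every label has a message of cost zero, and no message has cost zero for two labels.

Let $\chi(q)=\min_\sigma\sum_yq(y)\,\mathrm{cost}(y,\sigma)$, with $0\cdot\infty=0$. Assumption 1 gives $\chi\ge c_0\phi$ for some $c_0>0$.

**Definition 4 (Risk Curve).** $\Phi(\lambda)$ is the supremum of $\sum_lw_l\,e(a_l,q_l,r_l)$ over finite families of types with weights $w_l>0$ such that
$$\sum_lw_l\chi(q_l)\le1,\qquad\sum_lw_l(1-q_l(a_l))\psi(r_l)\le\lambda.\tag{3}$$

## 3 Theorems 1, 2 and 3

**Theorem 1.** *Fix $K$ and $B,C,\epsilon>0$. There are $c,L_0>0$ such that the following holds whenever $L\ge L_0$ and $m\le n\le Cm$. For every $\mathcal H$ as above there is a learner such that, for all $\mathcal D$ and $h^*\in\mathcal H$, with probability at least $1-e^{-c\Lambda}$,*
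$$\mathrm{err}(f,h^*)\le\frac{V_B(R)+R(\mathbf y)}m+\frac{(B+\epsilon)\Lambda}n$$
*simultaneously for all $R$ with $R(\mathbf y)<\infty$ and $V_B(R)+R(\mathbf y)\le C\Lambda$. Here $f$ is the learner's output on input $(x_1,\dots,x_n,R)$.*

We prove Theorem 1 in Section 4. The next theorem shows that, after optimizing $B$, it is sharp for every budgeted labeler satisfying Assumption 1.

As an informal warm-up, consider falsified binary labels. Take $d$ positive points, each expected to appear $\mu$ times, and many negative points, each expected to appear $r\mu$ times. If $\mu\psi(r)$ is slightly below $L$, then more than $d$ negative points appear only about $\mu$ times. The labeler declares $d/r$ of these positive, which costs $d\mu/r$. Accepting all the apparent positives and rejecting them all now give the same error, $d\mu/n$. For $m=n$, setting $d\mu/r=\eta n$ gives error $r\eta$ with $r\psi(r)=\lambda$.

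**Theorem 2.** *Fix a cost structure satisfying Assumption 1. Suppose that $d\to\infty$, $\eta\to0$, $n/m$ is bounded, and $d\ln(1/\eta)/(\eta n)\to\lambda\in(0,\infty)$. Then*
$$\mathcal M(d,n,m,\eta)/\eta\to\Phi(\lambda).$$

*Proof.* The hypotheses give $L\sim\ln(1/\eta)\to\infty$ and $\Lambda/(\eta n)\to\lambda$. In particular, $\eta n$ and $\eta m$ are $\Theta(dL)$.

*Upper bound.* Let $\Phi(\kappa,\lambda)$ be the supremum in Definition 4 with $\kappa$ in place of 1 in Eq. (3). This function is concave, nondecreasing and positively homogeneous on $[0,\infty)^2$. It is finite because $\phi_B\le(\bar r/c_0)\chi$. A supergradient at $(1,\lambda)$ therefore gives $A,B\ge0$ with $A+B\lambda=\Phi(\lambda)$ and $\Phi(\kappa',\lambda')\le A\kappa'+B\lambda'$ everywhere. Increase $A$ and $B$ by $\epsilon$. Applying the last inequality to single types gives $\phi_B\le A\chi$.

Given the messages, let $R$ be 0 on labelings of total cost at most $\eta m$ and $\infty$ elsewhere. Then $R(\mathbf y)=0$. If $E_\nu R<\infty$, then
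$$\sum_i\phi_B(q_i)\le A\sum_i\chi(q_i)\le A\sum_i\sum_yq_i(y)\,\mathrm{cost}(y,\sigma_i)\le A\eta m.$$
So $V_B(R)\le A\eta m=O(\Lambda)$. Theorem 1 bounds the expected error by $A\eta+(B+\epsilon)\Lambda/n+e^{-c\Lambda}$, and the last term is $(d/n)^{cd}=o(\eta)$. Letting $\epsilon\to0$ proves the upper bound.

*Lower bound.* A learner can ignore unlabeled examples, so we may add $\lceil\sqrt n\rceil$ of them and assume that $n-m\to\infty$.

Fix a family satisfying Eq. (3). With an arbitrarily small loss in its value, we may assume that both constraints are strict and that every $r_l>1$. Fix $\epsilon>0$ so small that the second sum in Eq. (3) is below $(1-\epsilon)\lambda$.

Let $\mathcal X$ consist of a dummy point and one block of $n'=\lfloor n/L^2\rfloor$ points for each type. The *default label* in block $l$ is $a_l$. Let $\mathcal H$ contain the functions that give the dummy point a fixed label and depart from the default on at most $d$ points. This class cannot Natarajan-shatter $d+1$ points, since we could then choose a non-default label at each of them.

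We first describe an ideal experiment. For a block with type $(a,q,r)$ and weight $w$, put
$$u=1-q(a),\qquad\mu=\frac{(1-\epsilon)L}{\psi(r)},\qquad\rho=\frac{w\eta n}{\mu n'}=O(L^2e^{-L}).$$
Each point independently receives label $y\ne a$ with probability $\rho q(y)$, and label $a$ otherwise. Its *intensity* is $\mu$ in the first case and $r\mu$ in the second. The dummy point has intensity $(1+\epsilon)n$, so the total intensity is eventually at most $(1+2\epsilon)n$. Let $\mathcal D$ be proportional to intensity. Each point occurs a Poisson number of times, with mean equal to its intensity. Each occurrence is annotated independently with probability $m/n$.

Let $P_\mu$ be the Poisson mass function. A point in the block can be *marked* only if it occurs $j\ge\mu-\mu^{2/3}$ times. It is then marked with probability 1 if its label is not $a$, and otherwise with probability
$$\frac{\rho q(a)}{1-\rho u}\cdot\frac{P_\mu(j)}{P_{r\mu}(j)}.$$
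This is eventually at most 1, because $P_\mu(j)/P_{r\mu}(j)=e^{(r-1)\mu}r^{-j}\le e^{(1-\epsilon)L+o(L)}$. For every $y\in\mathcal Y$ and every such $j$ we obtain
$$\Pr[\text{label }y,\ j\text{ occurrences, marked}]=\rho\,q(y)P_\mu(j).\tag{4}$$

Annotated occurrences of marked points receive a fixed message attaining $\chi(q)$. All other annotated occurrences receive free messages. After random ordering, the learner gets the first $m$ annotated and the first $n-m$ unannotated occurrences. If there are too few, it gets a fixed arbitrary input.

Condition on the occurrences, the marks, and the labels of unmarked points. These determine the learner's input. By Eq. (4) and independence across points, each marked point still has label distribution $q$. Its expected loss, weighted by intensity, is therefore at least $\mu\,e(a,q,r)$. The expected number of marked points in the block is $(1-o(1))w\eta n/\mu$. So the total weighted loss $Z$ on marked points satisfies
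$$E[Z]\ge(1-o(1))\,\eta n\sum_lw_le(a_l,q_l,r_l),\qquad E[Z^2]=O(d^2L^2).\tag{5}$$

By Chebyshev's inequality, each of the following holds with probability $1-o(1)$.

1. At most $d$ points have non-default labels. Their number has mean $\sum_ln'\rho_lu_l\le(1-\Omega(1))d$ and variance $O(d)$.
2. The total cost is at most $\eta m$. By Eq. (4), it has mean at most $\eta m\sum_lw_l\chi(q_l)$ and variance $O(dL^2)$.
3. There are enough annotated and unannotated occurrences.

Let $\mathcal E$ be the intersection of these events.

Given the labels, the ideal sample consists of two independent i.i.d. sequences from $\mathcal D$ with Poisson lengths. A real labeler can simulate it by drawing these lengths and extending the two parts of the real sample. If event 2 or 3 fails, it sends only free messages. If event 1 fails, we replace the instance by any legal one. This is a legal random instance and labeler, and it agrees with the ideal experiment on $\mathcal E$.

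Hence $\mathcal M\ge E[Z\mathbf 1_{\mathcal E}]/((1+2\epsilon)n)$ for the best learner. By Eq. (5) and the Cauchy–Schwarz inequality, $E[Z\mathbf 1_{\mathcal E^c}]=o(\eta n)$. Letting $\epsilon\to0$ and taking the supremum over families completes the proof. ∎

**Theorem 3.** *Let $\lambda>0$.*

*(a) Suppose messages are labels, and a false label costs 1. Then $\Phi(\lambda)=r$, where $r>1$ solves $r\psi(r)=\lambda$.*

*(b) Let $2\le j\le K$. Suppose messages are sets of at most $j$ labels that must contain the true label, and a non-singleton costs 1. Then*
$$\Phi(\lambda)=\frac{(j-1)r}{1+(j-1)r},\quad\text{where } r>1\text{ solves }\ \frac{(j-1)r}{1+(j-1)r}\,\psi(r)=\lambda.$$
*The case $j=K$ describes missing labels. In both parts, reporting the true label is free.*

*Proof.* Let $\psi_+(x)=\psi(\max\{x,1\})$. The function $t\mapsto\psi_+(1/t)$ is convex, and so is its perspective $(x,t)\mapsto x\psi_+(x/t)$. Types with $\chi(q)=0$ have $e=0$ and can be ignored.

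(a) Here $\chi=\phi$. Let $G(x)=x\psi_+(x)$, which is convex and vanishes at 0. Eq. (1) gives $(1-q(a))\psi(r)\ge\chi\,G(e/\chi)$. By Jensen's inequality, every family satisfying Eq. (3) has $G(\sum_lw_le_l)\le\lambda$. Equality holds for a single type of weight $1+r$, with mass $1/(1+r)$ on $a$ and $r/(1+r)$ on one other label.

(b) The remaining feasible types have $\chi(q)=1$ and support of size at most $j$. If $p$ is the largest reweighted entry, then $e\le(j-1)p$ and $1-e=p-(r-1)q(a)\ge p/r$. Together with Eq. (1), this gives $(1-q(a))\psi(r)\ge G(e)$ for the convex function
$$G(x)=x\,\psi_+\Big(\frac x{(j-1)(1-x)}\Big).$$
Jensen's inequality again gives $G(\sum_lw_le_l)\le\lambda$. Equality holds for a single type of weight 1, with $q$ proportional to 1 on $a$ and to $r$ on each of $j-1$ other labels. ∎

For example, consider falsified labels in the regime of Theorem 2, with target error $\varepsilon=r\eta$ for fixed $r>1$. A sample of size $n\sim c\,d\ln(1/\varepsilon)/\varepsilon$ suffices if $c>1/\psi(r)$ and does not suffice if $c<1/\psi(r)$. The threshold is the same whether all of the examples are annotated or one percent of them.

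## 4 Analysis of Algorithm 1

The objects used by the algorithm are defined in the rest of this section.

> **Algorithm 1**
> 1. **Given:** Examples $x_1,\dots,x_n$, a function $R$, and constants $B,C,\epsilon$.
> 2. Use a small part of the examples to build proxies $\bar h$ and two systems of clusters.
> 3. Use $R$ to select a cluster from each system, and form the set $\mathcal K$ of candidates.
> 4. Find a distribution $P$ over certificates $z$ that minimizes $\max_{h\in\mathcal K}\big(E_P[\Gamma(z,h)]-\frac nmR(h)\big)$.
> 5. **Return:** $f=E_P[f_z]$, or an arbitrary predictor if there are no candidates.

Fix $0<\alpha\le\min\{1/6,1/(2BK)\}$. Constants in $O_*(\cdot)$ depend only on $K,B,C$. Constants in $O(\cdot)$ may also depend on $\alpha$ and on other fixed parameters. We take $L$ large in terms of all of these, so that $O(d\ln L)=o(\Lambda)$ uniformly in $d$. An event is *likely* if it fails with probability $e^{-\Omega(\Lambda)}$.

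### 4.1 Proxies and clusters

Let $\mathcal A_j$ be the family of sets $\{x:(h_1(x),\dots,h_j(x))\in E\}$, where $h_1,\dots,h_j\in\mathcal H$ and $E\subseteq\mathcal Y^j$. We use three published facts.

- $\mathcal H$ realizes at most $(eK^2(1+l/d))^d$ labelings of any $l$ points [12]. So for fixed $j$, the family $\mathcal A_j$ has at most $2^{K^j}(eK^2(1+l/d))^{jd}$ traces on $l$ points, and has VC dimension $O(d)$.
- A family of VC dimension $v$ has $\varepsilon$-nets of size $O((v/\varepsilon)\ln(2/\varepsilon))$ under every finitely supported distribution [5].
- Let $N(A)$ count the members of an i.i.d. sample of size $s$ that lie in $A$. Let $\Pi$ be the expected number of traces of a family on $2s$ i.i.d. points. With probability at least $1-8\Pi e^{-t/4}$, every set $A$ in the family satisfies $|s\mathcal D(A)-N(A)|\le\sqrt{t\max\{s\mathcal D(A),N(A)\}}$ [9].

**Lemma 1.** *Fix $j$ and let $s\le n$.*

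*(a) It is likely that for every $A\in\mathcal A_j$, each of $s\mathcal D(A)$ and $N(A)$ is at most twice the other plus $O(\Lambda)$.*

*(b) Fix $\delta,\gamma\in(0,1)$ and a set $Q$ with $n\mathcal D(Q)=O(\Lambda)$. With probability at least $1-e^{-\delta\Lambda}$, every $A\in\mathcal A_j$ with $A\subseteq Q$ satisfies*
$$(1-\gamma)\max\{s\mathcal D(A),N(A)\}\le\min\{s\mathcal D(A),N(A)\}+2\delta\Lambda/\gamma.$$

*Proof.* We apply the third fact together with $\sqrt{tX}\le\gamma X+t/(4\gamma)$. For (a), we have $\ln\Pi=O(\Lambda)$, and we take $\gamma=1/2$.

For (b), let $J$ of the $2s$ points lie in $Q$. For each fixed $\tau\in(0,1)$ there are at most $e^{\tau J+O(d)}$ traces, and $E[e^{\tau J}]\le e^{4\tau s\mathcal D(Q)}$. Since $\tau$ is arbitrary, $\ln\Pi=o(\Lambda)$. Take $t=8\delta\Lambda$. ∎

Set aside disjoint index sets $U_1,U_2,U_3\subseteq[m]$, each of size $\lfloor\alpha m\rfloor$, with union $U$. Let $S=[n]\setminus U$ and $S_0=[m]\setminus U$, with sizes $s$ and $s_0$. From now on, $N$ and $N_0$ count examples indexed by $S$ and $S_0$.

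The *pattern* of $h$ is its label vector on $U$. Let $h^{(l)}\in\mathcal H$ agree with $h$ on $U_l$, chosen as a function of the labeled examples in $U_l$ alone. The *proxy* $\bar h$ is the majority of $h^{(1)},h^{(2)},h^{(3)}$, or $h^{(1)}$ where all three differ. It depends only on the pattern. The set $\mathcal P$ of patterns satisfies $\ln|\mathcal P|\le\Lambda+O(d)$.

**Lemma 2.** *For each fixed $\xi>0$, it is likely that $n\mathcal D(\bar h^*\ne h^*)$ and $N(\bar h^*\ne h^*)$ are both at most $\xi\Lambda$.*

*Proof.* Let $E_l$ be the error set of $h^{*(l)}$. By Lemma 1(a), $n\mathcal D(E_l)=O(\Lambda)$. Condition on the examples in $U_l$, and apply Lemma 1(b) to $U_{l'}$, for $l'\neq l$, with $Q=E_l$ and $\gamma=1/2$. No example in $U_{l'}$ lies in $E_{l'}$, so $|U_{l'}|\,\mathcal D(E_l\cap E_{l'})\le4\delta\Lambda$.

The proxy errs only on these intersections. For small $\delta$ this gives $n\mathcal D(\bar h^*\ne h^*)\le\xi\Lambda/2$. The Chernoff bound gives the claim about $N$. ∎

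**Lemma 3.** *Fix $\delta>0$. From the examples in $U$ one can construct subsets of $\mathcal P$, called clusters, each containing a designated center, such that:*

*(i) every Hamming ball of radius $2C\Lambda$ in $\mathcal P$ lies in a cluster;*

*(ii) every pattern lies in at most $e^{\delta\Lambda}$ clusters;*

*(iii) it is likely that $n\mathcal D(\bar h\ne\bar h')$ and $N(\bar h\ne\bar h')$ are $O(\Lambda)$ whenever the two patterns share a cluster. The bound on $\mathcal D$ is an event determined by the examples in $U$.*

*Proof.* Let $t=\lceil2/\delta\rceil$ and $\varrho_j=8^j\cdot2C\Lambda$, and write $\mathcal B$ for Hamming balls in $\mathcal P$. Every pattern $p$ can be assigned a level $j\in\{0,\dots,t-1\}$ with
$$|\mathcal B(p,\varrho_{j+1})|\le|\mathcal P|^{1/t}\,|\mathcal B(p,\varrho_j)|.$$
Among the patterns of level $j$, choose a maximal set of centers at mutual distances greater than $2\varrho_j$. The clusters are the balls of radius $3\varrho_j$ around them. Maximality gives (i).

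Consider the level-$j$ centers whose clusters contain a given pattern. Their balls of radius $\varrho_j$ are disjoint, and all lie within $7\varrho_j$ of any one of these centers. Using the center with the smallest such ball shows that there are at most $|\mathcal P|^{1/t}$ of them. Since $t|\mathcal P|^{1/t}\le e^{\delta\Lambda}$, we have (ii).

Within a cluster, $h^{(l)}$ and $h'^{(l)}$ differ on $O(\Lambda)$ examples in $U_l$. Applying Lemma 1(a) to each $U_l$, and then to $S$, gives (iii). ∎

The *first system* of clusters uses $\delta=\alpha^2$. Let $M\ge\Lambda$ be a constant multiple of $\Lambda$ that serves as its bound in (iii). Define the constants
$$\zeta=\alpha\Lambda/M,\qquad T=\lceil2K/\zeta^3\rceil,\qquad\xi=\alpha/(TK^{T+1}).$$
The *second system* uses $\delta=\alpha^2/T$. Below we condition on the examples in $U$, assuming the bounds on $\mathcal D$ in (iii).

Write $V=V_B(R)$. Call $h\in\mathcal H$ *plausible* if $R(h)<\infty$ and $V+R(h)\le C\Lambda$. Taking $\nu$ uniform on two plausible hypotheses and using Eq. (2) gives
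$$|\{i\le m:h(x_i)\ne h'(x_i)\}|\le2V+R(h)+R(h')\le2C\Lambda.\tag{6}$$
So each system has a cluster that contains all plausible patterns. Let $F$ be such a cluster in the first system, and let $g$ be the proxy of its center. Define $g'$ in the same way from the second system. Put $\mathrm{Dis}(h)=\{x:\bar h(x)\ne g(x)\}$.

**Definition 5 (Candidates).** A plausible $h$ belongs to $\mathcal K$ if $N(\bar h\ne h)\le\xi\Lambda$ and every $A\in\mathcal A_{3T+3}$ with $A\subseteq\{\bar h\ne g'\}$ satisfies
$$(1-\alpha)^2\frac{N(A)}s\le\frac{N_0(A)+8\alpha\Lambda/T}{s_0}.\tag{7}$$

This test lets us transfer label information from the annotated examples to all of $S$.

**Lemma 4.** *It is likely that $h^*\in\mathcal K$ for every $R$ that makes $h^*$ plausible.*

*Proof.* The first requirement is Lemma 2. As $R$ varies, $g'$ takes at most $e^{\alpha^2\Lambda/T}$ values, from a list determined by $h^*$ and the examples in $U$. For each of them, apply Lemma 1(b) to both $S$ and $S_0$, with $Q=\{\bar h^*\ne g'\}$, $\gamma=\alpha$ and $\delta=2\alpha^2/T$. Combining the two inequalities gives Eq. (7), and a union bound finishes the proof. ∎

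### 4.2 Certificates

A *profile* is a vector $\omega=(a,y_1,\dots,y_T)\in\mathcal Y^{T+1}$. It records the values of $g$ and of $T$ proxies at a point. Let $q_\omega$ be the empirical distribution of $y_1,\dots,y_T$, and let $J_\omega=\{j:y_j\ne a\}$. Omitting the subscript $\omega$, put
$$v=q(a),\qquad u=1-v=|J|/T,\qquad p=\max_{y\ne a}q(y)=q(y^+).$$

The profile is *active* if $p>v+\zeta$, which implies $u>1/2$. For an active profile define
$$\beta=\min\Big\{\frac{Bu}{v+\zeta},\frac1\alpha\Big\},\qquad v'=\frac{Bu}\beta,\qquad\kappa=\min\Big\{1,\ \beta\Big(1-\frac{v'}p\Big)\Big\},\qquad\theta=\frac\kappa\beta.$$
Its *rule* predicts $y^+$ with probability $\kappa$ and $a$ otherwise. Its *loss vector* is
$$\ell(y^+)=1-\kappa,\qquad\ell(a)=-\beta\ln(1-\theta),\qquad\ell(y)=1\text{ for all other }y.$$
This is the loss of the rule, except that the entry at $a$ is inflated. For an inactive profile, let $\ell(y)=\mathbf 1\{y\ne a\}$.

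**Lemma 5.** *Active profiles have $0<\theta<1$. Every profile has $0\le\ell\le\bar r$ and*
$$\langle q,\ell\rangle\le(1+\alpha)\phi_B(q)+\bar r\zeta\,\mathbf 1\{u>1/2\}.$$

*Proof.* For an inactive profile, $\langle q,\ell\rangle=u$. If $p\le v$, this equals $\phi(q)$. Otherwise $u>1/2$ and $u\le1-p+\zeta=\phi(q)+\zeta$.

Suppose the profile is active and $\beta=1/\alpha$. Then $v'=\alpha Bu\le\alpha BKp\le p/2$, so $\kappa=1$ and $\theta=\alpha$. Thus $\ell(a)\le1+\alpha$ and $\langle q,\ell\rangle\le(1+\alpha)(1-p)=(1+\alpha)\phi(q)$.

In the remaining case, $v'=v+\zeta<p$ and $0<\theta\le1-v'/p$. Let $r=1/(1-\theta)$. Then $rv'\le p$, with equality if $\kappa<1$. Also $Bu(r-1)=\kappa rv'$. We have
$$\langle q,\ell\rangle\le u-\kappa p+Bu\ln r=u-p+rv'-Bu\psi(r)\le\phi_B(q)+r\zeta,$$
using, respectively, $v\beta\le Bu$; the two preceding observations; and $e(a,q,r)=u-p+rv$.

The left side is nonnegative and $rv'\le p$, so $B\psi(r)\le1$. Hence $r\le\bar r$. Finally, $\ell(a)=\beta\ln r\le\beta(r-1)=\kappa r\le\bar r$. ∎

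Number the active profiles $1,\dots,W$ so that $\beta_1\ge\dots\ge\beta_W$. An $\omega$-*cell* is a set
$$\{x:(g(x),\bar h_1(x),\dots,\bar h_T(x))=\omega\},$$
where the patterns of $h_1,\dots,h_T$ lie in $F$. Fix an ordering of the $\omega$-cells that depends only on the cluster and the examples in $U$. For active $\omega$, each cell lies in some $\mathrm{Dis}(h_j)$, so it has probability at most $M/n$.

By the $\varepsilon$-net theorem, there is an integer $b=\Theta(d)$ with the following property. Every set $I$ of at most $M$ indices has a subset of size at most $b$ that meets each $A\in\mathcal A_{6T+3}$ containing more than $\xi\Lambda$ of the examples indexed by $I$. We call such a subset a *net* of $I$.

**Definition 6 (Certificates).** A certificate $z$ consists of disjoint sets $Z_1,Z_1',\dots,Z_W,Z_W'\subseteq S$, each of size at most $b$, and one bit for each index in each $Z'_\omega$. Indices in $Z_\omega$ are *anchors*, ordered first by $\omega$ and then by index. We require the following.

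1. Some $\omega$-cell contains the examples in $Z_\omega$. The first such cell, $Q_\omega$, also contains the examples in $Z'_\omega$.
2. Some $\omega$-cell has membership on $Z'_\omega$ given by the bits. Let $Q'_\omega$ be the first such cell, and put $A_\omega=Q_\omega\cap Q'_\omega$.
3. Every anchor has a finite price, as defined next.

Take $i\in Z_\omega$ and $j\in J_\omega$. Consider the earlier anchors whose profiles $\omega'$ have $j\in J_{\omega'}$. Let $F_{i,j}$ be the set of patterns in $F$ for which $\mathrm{Dis}$ contains all the corresponding examples. Let $\pi_{i,j}$ be the fraction of $F_{i,j}$ for which $\mathrm{Dis}$ also contains $x_i$, or 0 if $F_{i,j}$ is empty. The *price* of $i$ is
$$c_i=-\ln\max_{j\in J_\omega}\pi_{i,j}.$$

At a point $x$, the predictor $f_z$ uses the rule of the first $\omega$ with $x\in A_\omega$, and we set $\ell_z(x,\cdot)=\ell_\omega$. If there is no such $\omega$, it predicts $g(x)$, and $\ell_z(x,y)=\mathbf 1\{y\ne g(x)\}$. Define
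$$\Gamma(z,h)=\sum_{i\in S}\ell_z(x_i,\bar h(x_i))+\sum_{\omega=1}^W\beta_\omega\sum_{i\in Z_\omega}c_i\,\mathbf 1\{x_i\notin\mathrm{Dis}(h)\}.\tag{8}$$

We first show that $\Gamma$ bounds the test error.

**Lemma 6.** *It is likely that for every $R$ making $h^*$ plausible, and every certificate $z$,*
$$(1-\alpha)s\cdot\mathrm{err}(f_z,\bar h^*)\le\Gamma(z,h^*)+8\alpha\Lambda.$$

*Proof.* At most $e^{\alpha^2\Lambda}$ clusters of the first system contain the pattern of $h^*$. We fix one of them as $F$, and take union bounds over this choice. Write $D^*=\mathrm{Dis}(h^*)$.

*Inside $D^*$.* Here $\ell_z(x,\bar h^*(x))$ is the actual loss of $f_z$ against $\bar h^*$. Its superlevel sets within $D^*$ belong to $\mathcal A_j$ for a fixed $j$. Apply Lemma 1(b) with $\delta=2\alpha^2$ and $\gamma=\alpha$, and integrate over levels in $[0,1]$. This gives
$$(1-\alpha)s\,E_{\mathcal D}[\text{loss of }f_z;\ D^*]\le\sum_{i\in S:\,x_i\in D^*}\ell_z(x_i,\bar h^*(x_i))+4\alpha\Lambda.\tag{9}$$

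*Outside $D^*$.* Fix $w\le W$. Fix the index sets and bits for the first $w$ profiles, and let $I$ be the union of these index sets. Let $\vartheta_w(x)=\theta_\omega$ if $x\notin D^*$ and $\omega\le w$ is the first profile with $x\in A_\omega$. Let $\vartheta_w(x)=0$ otherwise. Let $C_w$ be the total price of the anchors in $Z_1,\dots,Z_w$ whose examples lie outside $D^*$. Define
$$X=e^{-C_w}\cdot e^{(s-|I|)E_{\mathcal D}[\vartheta_w]}\prod_{i\in S\setminus I}(1-\vartheta_w(x_i)),$$
and set $X=0$ if Definition 6 fails for any of the first $w$ profiles.

The examples indexed by $I$ determine $\vartheta_w$, $C_w$, and whether Definition 6 holds. Given these examples, the factor following $e^{-C_w}$ has expectation at most 1.

Now reveal the examples indexed by $I$ in the order $Z_1,Z_1',Z_2,\dots$. An anchor $i$ contributes a factor of at most $\mathbf 1\{x_i\in D^*\}+\sum_j\pi_{i,j}$ to $e^{-C_w}$. Each $F_{i,j}$ is determined by earlier examples, so this factor has conditional expectation at most $(T+1)M/n$. An example in $Z'_\omega$ must fall in the already determined set $Q_\omega$, which has probability at most $M/n$.

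Summing over all index sets and bits, we obtain
$$\sum E[X]\le\Big(\sum_{l\le b}\frac{(2(T+1)M)^l}{l!}\Big)^{2W}\le\Big(\frac{2e(T+1)M}b\Big)^{2Wb}=e^{O(d\ln L)}.$$
Sum also over $w$ and the clusters, and apply Markov's inequality. It is likely that every $X$ is at most $e^{3\alpha^2\Lambda}$. Since $|I|=O(d)$, it follows that
$$sE_{\mathcal D}[\vartheta_w]\le-\sum_{i\in S}\ln(1-\vartheta_w(x_i))+C_w+4\alpha^2\Lambda.\tag{10}$$

Multiply Eq. (10) by $\beta_w-\beta_{w+1}\ge0$, where $\beta_{W+1}=0$, and sum over $w$. Since $\beta_\omega\theta_\omega=\kappa_\omega$, the left side becomes $s$ times the expected loss of $f_z$ outside $D^*$. The right side becomes the terms of Eq. (8) absent from Eq. (9), plus $4\beta_1\alpha^2\Lambda\le4\alpha\Lambda$. Adding Eq. (9) proves the lemma. ∎

We next show that every distribution over candidates has a good certificate.

**Lemma 7.** *On the event in Lemma 3(iii), for every finitely supported distribution $\nu$ on $\mathcal K$ there is a certificate $z$ with*
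$$E_\nu[\Gamma(z,h)]\le\frac nm\big(V+E_\nu R\big)+B\Lambda+O_*(\alpha\Lambda).$$

*Proof.* Draw $h_1,\dots,h_T$ independently from $\nu$. We construct $z$ from this draw and prove the bound in expectation.

For $i\in S$, let $q_i$ be the law of $\bar h(x_i)$ under $\nu$. Let $\hat q_i$ be the empirical distribution of $\bar h_1(x_i),\dots,\bar h_T(x_i)$. Put $u_i=1-q_i(g(x_i))$ and $\hat u_i=1-\hat q_i(g(x_i))$. Both $\sum_iu_i$ and $\sum_i\hat u_i$ are at most $M$.

Call $i$ *bad* if $\|\hat q_i-q_i\|_1>\zeta$. We have $E\|\hat q_i-q_i\|_1^2\le2Ku_i/T$. So the expected number of bad indices is at most $2KM/(T\zeta^2)\le\alpha\Lambda$.

*Construction.* Let $Q^*_\omega$ be the $\omega$-cell of $h_1,\dots,h_T$. For $\omega=1,\dots,W$ in turn, do the following.

- Let $Z_\omega$ be a net of the unused indices in $Q^*_\omega$ that are not bad. This determines $Q_\omega$.
- Let $Z'_\omega$ be a net of the unused indices in $Q_\omega$, with bits recording membership in $Q^*_\omega$.

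The cell $Q^*_\omega$ shows that $Q_\omega$ and $Q'_\omega$ exist. The first net misses the complement of $Q_\omega$, and the second misses $Q'_\omega\triangle Q^*_\omega$. So apart from bad or used indices, $A_\omega$ and $Q^*_\omega$ differ on at most $2\xi\Lambda$ indices.

Let $\hat\ell_i$ be the loss vector of the profile $(g(x_i),\bar h_1(x_i),\dots,\bar h_T(x_i))$. The expected number of indices with $\ell_z(x_i,\cdot)\ne\hat\ell_i$ is at most
$$\alpha\Lambda+2Wb+2W\xi\Lambda=O_*(\alpha\Lambda).\tag{11}$$

*Prices.* Fix $j$, and list the anchors whose profiles have $j\in J_\omega$. All their examples lie in $\mathrm{Dis}(h_j)$. The product of their fractions $\pi_{i,j}$ telescopes, and the pattern of $h_j$ survives every step. So this product is at least $1/|F|$, and the prices of these anchors sum to at most $\ln|F|$. In particular, all prices are finite. Averaging over $j$ gives
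$$\sum_\omega u_\omega\sum_{i\in Z_\omega}c_i\le\ln|F|\le\Lambda+O(d).$$

An anchor $i\in Z_\omega$ is not bad, so $\Pr_\nu[x_i\notin\mathrm{Dis}(h)]\le v_\omega+\zeta$. Also $\beta_\omega(v_\omega+\zeta)\le Bu_\omega$. Hence the second sum in Eq. (8) has $\nu$-expectation at most $B\Lambda+O(d)$.

*Losses.* By Eq. (11), we may replace the $\nu$-expectation of the first sum in Eq. (8) by $\sum_{i\in S}\langle q_i,\hat\ell_i\rangle$, at an expected cost of $O_*(\alpha\Lambda)$. Let $\ell_i^0(y)=\mathbf 1\{y\ne g(x_i)\}$, and write
$$\langle q_i,\hat\ell_i\rangle=\langle\hat q_i,\hat\ell_i\rangle+\langle q_i-\hat q_i,\ell_i^0\rangle+\langle q_i-\hat q_i,\hat\ell_i-\ell_i^0\rangle.$$
The second term has mean zero. The third vanishes unless $\hat u_i>1/2$, which holds for at most $2M$ indices. It is at most $2\bar r$ if $i$ is bad, and at most $\bar r\zeta$ otherwise. Lemma 5 bounds the first term. Since $M\zeta=\alpha\Lambda$, we get
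$$E\sum_{i\in S}\langle q_i,\hat\ell_i\rangle\le(1+\alpha)E\sum_{i\in S}\phi_B(\hat q_i)+O_*(\alpha\Lambda).\tag{12}$$

*Passing to the annotated examples.* By Eq. (2), $\phi_B$ vanishes where the $T$ proxies agree. For a level $\tau\in(0,1)$, the set of points whose empirical label distribution has $\phi_B>\tau$ therefore lies in $\bigcup_j\{\bar h_j\ne g'\}$. Split this set into $T$ pieces according to the first $j$ with $\bar h_j\ne g'$. Eq. (7) applies to each piece. Summing over the pieces and integrating over $\tau$ gives
$$\frac{(1-\alpha)^2}s\sum_{i\in S}\phi_B(\hat q_i)\le\frac1{s_0}\Big(\sum_{i\in S_0}\phi_B(\hat q_i)+8\alpha\Lambda\Big).\tag{13}$$

Let $\tilde q_i$ be the empirical distribution of $h_1(x_i),\dots,h_T(x_i)$, and let $Y=\sum_{i\le m}\phi_B(\tilde q_i)$. By Definition 5, $\tilde q_i=\hat q_i$ on all but $T\xi\Lambda\le\alpha\Lambda$ indices of $S_0$. By Eqs. (2) and (6), $Y\le2\bar rC\Lambda$. Also $s/s_0\le n/((1-3\alpha)m)$. So Eq. (13) yields
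$$(1+\alpha)\sum_{i\in S}\phi_B(\hat q_i)\le\frac nmY+O_*(\alpha\Lambda).$$
Finally, Definition 2 gives $Y\le V+\frac1T\sum_jR(h_j)$, whose expectation is $V+E_\nu R$. Combining this with Eq. (12) and the bound on prices proves the lemma. ∎

*Proof of Theorem 1.* Assume the likely events of Lemmas 2, 3, 4 and 6. Let $R$ be as in the theorem, so that $h^*\in\mathcal K$.

There are finitely many certificates, and a candidate enters the game in Step 4 only through its labels on the $n$ examples. So Lemma 7 and the minimax theorem for finite games give
$$E_P[\Gamma(z,h^*)]\le\frac nm\big(V+R(\mathbf y)\big)+B\Lambda+O_*(\alpha\Lambda).$$
The right side is $O_*(\Lambda)$, and $s\ge(1-3\alpha)n$. Since error is linear in the predictor, Lemmas 6 and 2 give
$$\mathrm{err}(f,h^*)\le\frac{V+R(\mathbf y)}m+\frac{B\Lambda+O_*(\alpha\Lambda)}n.$$
Choosing $\alpha$ small in terms of $K,B,C$ and $\epsilon$ proves the theorem. ∎
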